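\documentclass[final,3p]{elsarticle}

\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\dist}{\operatorname{dist}}
\newcommand{\dv}{\operatorname{div}}

\journal{ }

\begin{document}

\begin{frontmatter}

\title{The number of holes of an optimal plate in the fictitious domain method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the fictitious domain approximation, with parameter $\epsilon$, of shape optimization for a simply supported plate. The load is any bounded function, the integral cost is smooth in the state but need not be monotone or convex, and the material has a positive price. No perimeter or other compactness constraint is imposed. We prove that the penalized problem has optimal shapes, that their free boundaries are $C^{1,\alpha}$ curves, and that they have at most $C/(\epsilon|\log\epsilon|)$ holes inside the design region. This order is attained when the design region is interior, the load is smooth and nonnegative, the price is below an explicit threshold, and the cost tracks the deflection of a homogenized plate. In that case most of the removed area consists of almost circular holes with radius of order $\epsilon|\log\epsilon|^{1/2}$. The optimal values then converge to the infimum of the unpenalized problem, but the optimal shapes are not a minimizing sequence for it.
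\end{abstract}

\end{frontmatter}

\section{Introduction}

Optimal design problems with a Dirichlet condition on the unknown boundary often have no solution. A minimizing sequence may develop more and more holes, whose only trace in the limit is a zero order term in the state equation; see Cioranescu, Murat \cite{CM} and Buttazzo, Dal Maso \cite{BDM1}. Existence is recovered for uniformly regular domains, Chenais \cite{Ch}, under a prescribed bound on the number of holes, \v{S}ver\'ak \cite{Sv}, or for monotone costs, Buttazzo, Dal Maso \cite{BDM2}.

In computations, the Dirichlet condition is frequently replaced by a penalization of size $1/\epsilon$ in a larger fixed domain, as in M\"akinen, Neittaanm\"aki, Tiba \cite{MNT}, Neittaanm\"aki, Pennanen, Tiba \cite{NPT} and Neittaanm\"aki, Tiba \cite{NT}. Tiba, Murea \cite{TM} applied this method to simply supported plates, in order to find how many holes an optimal plate has, where they are, and what size and shape they take. They discussed the convergence of the states for a fixed geometry, computed the gradient of the cost, and gave a descent algorithm that can open and close holes. The optimal geometries themselves were explored numerically. Since weak limits of characteristic functions take intermediate values, it is not even clear that the penalized problem has a solution which is a shape.

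Our purpose is to describe these optimal geometries. If the material has a positive price, we show that the penalization alone restores existence and regularity, for every bounded load and every smooth integral cost. The main result is that the number of holes is then at most
\[
\frac{C}{\epsilon\,|\log\epsilon|},
\]
for all minimizers, local or global. The order is optimal, including the logarithm. It is attained for a class of tracking problems with an interior design region, for which we also determine the size and the shape of the holes. We know of no earlier estimate of the number of holes in terms of $\epsilon$.

The closest results concern bilinear optimal control. Mazari, Nadin, Privat \cite{MNP} used the second variation to exclude intermediate values of optimal resource distributions, and obtained a lower bound for their fragmentation at small diffusivity. Ferreri, Mazari-Fouquer, Prunier \cite{FMP} studied existence and regularity of optimal sets for scalar equations with a positive state. Singular points of related planar free boundaries were excluded by instability in Monneau, Weiss \cite{MW} and Chanillo, Kenig, To \cite{CKT}. Our existence theorem carries these ideas over to a system whose states may change sign. The counting of the holes needs estimates that are uniform in $\epsilon$. It combines the monotonicity formula of Caffarelli, Jerison, Kenig \cite{CJK}, the decomposition by which Grigor'yan, Netrusov, Yau \cite{GNY} bound Morse indices from below, and the adaptive partitions of Birman, Solomyak \cite{BS}.

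The paper is organized as follows. Section 2 presents the model and proves existence and regularity. The second variation and the bound on the number of holes are the subject of Section 3. The last section gives the examples in which the bound is attained, and shows that their optimal shapes behave badly as unpenalized plates.

\section{The model and its optimal shapes}

Let $D\subset\mathbb{R}^2$ be a smooth, bounded, simply connected domain. Material may be removed only from the design region $\omega$, which is either $D$ itself or a smooth open set with $\overline\omega\subset D$. A plate is a measurable set $\Omega$ with $D\setminus\omega\subset\Omega\subset D$. For $0<\epsilon\le 1/2$, its deflection $y$ is given, as in \cite{TM}, by
\begin{equation}\label{state}
-\Delta y+\mu y=z,\qquad -\Delta z+\mu z=f\quad\hbox{in }D,\qquad y=z=0\quad\hbox{on }\partial D,
\end{equation}
where $\mu=\epsilon^{-1}1_{D\setminus\Omega}$. We minimize
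\begin{equation}\label{cost}
j_\epsilon(\mu)=\int_D J(x,y,z)\,dx+\int_D\lambda\,(1-\epsilon\mu)\,dx .
\end{equation}
The last term equals $\int_\Omega\lambda\,dx$, the price of the material. Throughout the paper we assume that
\begin{itemize}
\item $f\in L^\infty(D)$, $\lambda\in C^2(\overline D)$ and $\lambda>0$ in $\overline D$;
\item $J$ is measurable in $x$ and $C^2$ in $(y,z)$, and it is bounded on bounded sets together with its first and second derivatives in $(y,z)$.
\end{itemize}
If $J$ does not depend on $y$, we get the corresponding problem for a second order equation. For the unpenalized plate, where $y=0$ outside $\Omega$, a smooth cost $\int_\Omega J_1(x,y)\,dx$ with $J_1(\cdot,0)>0$ has the form (\ref{cost}), with $\lambda=J_1(\cdot,0)$ and $J=J_1-\lambda$. We treat only this way of extending the cost to $D$; in \cite{TM} the whole integrand $J_1$ is multiplied by the characteristic function.

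It is convenient to minimize over the convex set
\[
\mathcal{M}_\epsilon=\{\mu\in L^\infty(D):\ 0\le\mu\le\epsilon^{-1}1_\omega\}.
\]
A \emph{local minimizer} is one with respect to the $L^1(D)$ distance in $\mathcal{M}_\epsilon$. We write $\|\cdot\|$ for the $L^2(D)$ norm, and $|\cdot|$ for the area of a set or the length of a curve.

Let $A=-\Delta+\mu$, with null boundary conditions, and $R=A^{-1}$. The Green function of $A$ lies between $0$ and that of $-\Delta$. Hence $y$, $z$ and the adjoint states
\[
p=R\,J_y(\cdot,y,z),\qquad q=R\big(p+J_z(\cdot,y,z)\big)
\]
are bounded uniformly in $\mu$ and $\epsilon$. For fixed $\epsilon$ they have bounded Laplacians and belong to $C^{1,\alpha}(\overline D)$ for all $\alpha<1$. The same is then true of
\[
\phi=yp+zq+\epsilon\lambda .
\]

\begin{proposition}\label{prop:exp}
Let $\mu,\mu+h\in\mathcal{M}_\epsilon$, and let $y+Y$, $z+Z$ be the states of $\mu+h$. With $C$ independent of $\epsilon$, $\mu$, $h$,
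\[
\Big|\,j_\epsilon(\mu+h)-j_\epsilon(\mu)+\int_D\phi h+\int_D(pY+qZ)h\,\Big|\le C\big(\|Y\|^2+\|Z\|^2\big).
\]
\end{proposition}

\textbf{Proof.} We have
\begin{equation}\label{diff}
AZ=-h(z+Z),\qquad AY=Z-h(y+Y).
\end{equation}
Therefore $\int(J_yY+J_zZ)=\int p\,AY+\int q\,AZ-\int pZ=-\int h\big(p(y+Y)+q(z+Z)\big)$. Taylor's formula for $J$ gives the result.\quad$\Box$

\begin{theorem}\label{thm:exist}
The cost $j_\epsilon$ attains its minimum on $\mathcal{M}_\epsilon$. Every local minimizer has the form
\[
\mu=\epsilon^{-1}1_H,\qquad H=\omega\cap\{\phi>0\},
\]
and $\nabla\phi\ne0$ at every point of the free boundary $\Gamma=\omega\cap\{\phi=0\}$. In particular, optimal plates exist and $\Gamma$ is locally a $C^{1,\alpha}$ curve, for all $\alpha<1$. If $\omega=D$, then $\Gamma$ is a finite, possibly empty, union of disjoint Jordan curves.
\end{theorem}

\textbf{Proof.} In this proof the constants may depend on $\epsilon$. The set $\mathcal{M}_\epsilon$ is weakly$^*$ compact, and the states converge uniformly along weakly$^*$ convergent sequences. So the minimum is attained.

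Let $\mu$ be a local minimizer. By Proposition \ref{prop:exp}, $\int\phi h\le0$ whenever $\mu+h\in\mathcal{M}_\epsilon$. Thus $\mu=1/\epsilon$ a.e.\ in $H$ and $\mu=0$ a.e.\ in $\{\phi<0\}$. Since $\phi>0$ on $\partial D$, it only remains to show that $\nabla\phi\neq0$ on $\Gamma$.

Fix $x_0\in\Gamma$ and put $B_r=B(x_0,r)$. We claim that, for small $r$,
\begin{equation}\label{key}
\int_S|\phi|\ge c\,|S|^2\log\frac1r\qquad\hbox{for every measurable }S\subset B_r .
\end{equation}
One of the admissible variations $h=-\mu1_S$ and $h=(\epsilon^{-1}-\mu)1_S$ satisfies $\|h\|_{L^1}\ge|S|/(2\epsilon)$, and it has constant sign. Let $\widetilde R$ and $\widetilde G$ be the inverse and the Green function of $A+h$. By (\ref{diff}), $Z=-\widetilde R(hz)$ and $Y=\widetilde RZ-\widetilde R(hy)$. Hence $\|Y\|+\|Z\|+\|\widetilde RZ\|_{L^\infty}\le C\|h\|_{L^1}$, and Proposition \ref{prop:exp} gives
\[
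0\le\frac1\epsilon\int_S|\phi|+\iint\widetilde G(x,x')\big(p(x)y(x')+q(x)z(x')\big)h(x)h(x')\,dx\,dx'+C\|h\|_{L^1}^2 .
\]
By the resolvent identity, $\widetilde G$ differs from the Green function of $-\Delta$ by a bounded amount, so $\widetilde G\ge c\log(1/r)$ in $B_r\times B_r$. The bracket is continuous and equals $-\epsilon\lambda(x_0)<0$ at $(x_0,x_0)$. This proves (\ref{key}).

Next, every small circle $\partial B_r$ contains a zero of $\phi$. Otherwise $\phi$ has constant sign on arbitrarily small circles $\partial B_r$. As $\phi(x_0)=0$ and $\Delta\phi$ is bounded, the mean of $|\phi|$ on such a circle is $O(r^2)$. Since $\Delta|\phi|\ge-C$, we get $\int_{B_r}|\phi|\le Cr^4$, which contradicts (\ref{key}) for $S=B_r$.

Suppose now that $\nabla\phi(x_0)=0$. Then $|\nabla\phi|\le Cs\log(1/s)$ on $\partial B_s$, because $\Delta\phi$ is bounded. Fix a small $r$ and let $S=B_r\cap\{|\phi|\le t\}$. For small $t$ and $r^2<s<r$, the set $S$ contains an arc of $\partial B_s$ of length $ct/(s\log(1/r))$. Integration in $s$ yields $|S|\ge ct$. On the other hand, (\ref{key}) gives $|S|\le Ct/\log(1/r)$. This is impossible if $r$ is small enough.\quad$\Box$

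\begin{remark}
In \cite{TM} a plate is parametrized by a function $g$ that is positive on it, and the analogue of $-\phi/\epsilon$ is used as a descent direction for $g$. For $\omega=D$, Theorem \ref{thm:exist} shows that at a minimizer this direction is itself an optimal parametrization, with no critical point on its zero set.
\end{remark}

\section{The second variation and the number of holes}

In this section $\mu$ is a local minimizer. The constants $c,C>0$ depend only on $D,\omega,f,J,\lambda$, and $L=|\log\epsilon|$. A \emph{hole} is a connected component of $H$ whose closure lies in $\omega$. We shall count the holes by means of the measure
\[
d\nu=\frac{ds}{|\nabla\phi|}\quad\hbox{on }\Gamma,
\]
which is finite on compact subsets of $\omega$.

The estimates of the previous proof degenerate as $\epsilon\to0$. To obtain uniform ones, we divide the states by the torsion function $\tau=R1$. It satisfies $0<\tau\le C\dist(\cdot,\partial D)$. We put $\mathcal{L}=\dv(\tau^2\nabla\,\cdot\,)$.

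\begin{proposition}\label{prop:ratio}
If $|F|\le1$ and $\sigma=RF/\tau$, then $|\sigma|\le1$, $|\mathcal{L}\sigma|\le2\tau$ and $\tau|\nabla\sigma|\le C$ in $D$.
\end{proposition}

\textbf{Proof.} The first bound is the maximum principle, and the second follows from $\mathcal{L}\sigma=\tau(\sigma-F)$. For the third we use \cite[Theorem 1.3]{CJK}: if $v_\pm\ge0$ are continuous in a unit disc $B_1$, with $v_+v_-=0$ and $\Delta v_\pm\ge-1$, then
\[
\frac1{r^4}\int_{B_r}|\nabla v_+|^2\int_{B_r}|\nabla v_-|^2\le C\Big(1+\int_{B_1}\big(|\nabla v_+|^2+|\nabla v_-|^2\big)\Big)^2,\qquad 0<r\le1 .
\]
Its use at the zeros of a function that changes sign is known from Brian\c{c}on, Hayouni, Pierre \cite{BHP}. Fix $x_0\in D$ and let $v=\frac12(RF-\sigma(x_0)\tau)$. Then $v\in C^1(\overline D)$, $v(x_0)=0$, $|Av|\le1$ and $\|\nabla v\|\le C$. Since $\mu\ge0$, the positive and negative parts of $v$, extended by zero, satisfy the hypotheses in $B(x_0,1)$. Letting $r\to0$, we get $|\nabla v(x_0)|\le C$. Finally, $2\nabla v(x_0)=\tau(x_0)\nabla\sigma(x_0)$.\quad$\Box$

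\medskip

Up to constant factors, this applies to $\sigma_U=U/\tau$ for $U=y,z,p,q$. In particular $|yp+zq|\le C\tau^2$. So there is a constant $a>0$ such that, with
\[
T_k=\{\tau>ka\sqrt\epsilon\},\qquad k=1,2,3,
\]
we have $\phi>0$ outside $T_3$. Thus $\Gamma\subset T_3$. The points of $T_1$ are at distance at least $c\sqrt\epsilon$ from $\partial D$. The Harnack inequality and the gradient estimate on discs of radius $c\sqrt\epsilon$ give
\begin{equation}\label{harnack}
|\nabla\tau|\le C\epsilon^{-1/2}\tau\quad\hbox{in }T_1 .
\end{equation}
We introduce the layer $\Sigma=T_1\setminus T_2$ and the measure $dm_0=1_{T_1}\big(\tau^{-2}|\nabla\tau|^2+\tau^{-1}\big)dx$. Then
\begin{equation}\label{small}
\int_H\tau\le\epsilon|D|,\qquad |H\cap T_1|\le C\epsilon^{1/2},\qquad m_0(D)\le C\epsilon^{-1/2},\qquad |\Sigma|\le C\epsilon^{1/4}.
\end{equation}
The first bound comes from integrating $A\tau=1$, and it implies the second. For the third, test the same equation with $\big((a\sqrt\epsilon)^{-1}-\tau^{-1}\big)_+$. For the last, note that $\Sigma\cap\omega\subset H\cap T_1$, while $\tau\ge\frac14\dist(\cdot,\partial D\cup\partial\omega)^2$ in $D\setminus\omega$.

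Let $\chi$ be equal to $1$ in $T_2$, to $0$ outside $T_1$, and affine in $\tau$ on $\Sigma$. Then $|\nabla\chi|\le2|\nabla\tau|/\tau$ and, by (\ref{harnack}), $\tau|\nabla\chi|\le C$. We also set $\omega_\epsilon=\{x\in\omega:\dist(x,\partial\omega)>\sqrt\epsilon\}$.

\begin{corollary}\label{cor:flux}
For every Jordan curve $\gamma\subset\Gamma$ and every hole $H_i$,
\[
\nu(\gamma)\ge c,\qquad |\partial H_i|^2\le C|H_i|\,\nu(\partial H_i),\qquad |\Gamma\cap\omega_\epsilon|^2\le C\epsilon^{1/2}\nu(\omega_\epsilon).
\]
\end{corollary}

\textbf{Proof.} Write
\begin{equation}\label{Phi}
\Phi=\phi/\tau^2=\psi+\epsilon\lambda\tau^{-2},\qquad \psi=\sigma_y\sigma_p+\sigma_z\sigma_q .
\end{equation}
By Proposition \ref{prop:ratio}, $\tau|\nabla\psi|+|\mathcal{L}\psi|\le C$. Moreover,
\[
\tau^2\nabla(\lambda\tau^{-2})=\nabla\lambda-2\lambda\nabla\log\tau,\qquad \Delta\log\tau=\mu-\tau^{-1}-|\nabla\log\tau|^2 .
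\]
By (\ref{harnack}), the compactly supported field $X=\chi\tau^2\nabla\Phi$ satisfies $|X|\le C\tau$ and $|\dv X|\le C1_{T_1}$. On $\Gamma$ it equals $\nabla\phi$.

The divergence theorem and the isoperimetric inequality give $\int_\gamma|\nabla\phi|\,ds\le C|\gamma|^2$ and $\int_{\partial H_i}|\nabla\phi|\,ds\le C|H_i|$. If $\eta$ is a cutoff function with compact support in $\omega$, equal to $1$ in $\omega_\epsilon$, and with $|\nabla\eta|\le C\epsilon^{-1/2}$, then (\ref{small}) gives
\[
\int_{\Gamma\cap\omega_\epsilon}|\nabla\phi|\,ds\le\int_H|\dv(\eta X)|\le C\epsilon^{1/2}.
\]
It remains to use $|S|^2\le\nu(S)\int_S|\nabla\phi|\,ds$, valid for any $S\subset\Gamma$.\quad$\Box$

\medskip

We turn to the second order condition. Let $K\subset\omega$ be compact and let $u$ be continuous. We define
\[
h=u1_K\nu,\qquad w=\frac{R(\tau h)}{\tau},\qquad W=\chi w,\qquad \Theta^2=\int_{T_1}\Big(|\nabla w|^2+\frac{w^2}{\tau}+w^2|\nabla\chi|^2\Big).
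\]
Here $h\in H^{-1}(D)$ by the trace theorem, $W\in H^1_0(D)$ and $\|\nabla W\|\le2\Theta$.

\begin{proposition}\label{prop:stab}
We have
\begin{equation}\label{stab}
\Theta^2\le C\int_Ku^2\,d\nu+\frac C\epsilon\|W\|^2
\end{equation}
and, for every $\varphi\in H^1(D)\cap C(\overline D)$,
\begin{equation}\label{flat}
\Big|\int_D\nabla W\cdot\nabla\varphi-\int\varphi\,dh\Big|\le C\,\Theta\Big(\int\varphi^2dm_0+\int_\Sigma|\nabla\varphi|^2\Big)^{1/2}.
\end{equation}
\end{proposition}

\textbf{Proof.} \emph{Step 1: the second variation.} Suppose first that $h=u\nu$ with $u\in C_c(\omega)$, and let $\mu_t=\epsilon^{-1}1_{\omega\cap\{\phi+tu>0\}}$. Keep $\epsilon$ fixed and let $t\to0^+$. Since $\nabla\phi\ne0$ on $\Gamma$, the coarea formula gives
\[
\frac\epsilon t(\mu_t-\mu)\rightharpoonup h,\qquad -\int\phi\,(\mu_t-\mu)=\frac{t^2}{2\epsilon}\int u^2d\nu+o(t^2).
\]
The measures $|\mu_t-\mu|/t$ have mass $O(r)$ on discs of radius $r$, uniformly in $t$. By (\ref{diff}), $\epsilon Z/t$ and $\epsilon Y/t$ therefore converge uniformly to
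\[
\dot z=-R(zh),\qquad \dot y=R\dot z-R(yh).
\]
Proposition \ref{prop:exp} and local minimality yield
\begin{equation}\label{second}
\int(p\dot y+q\dot z)\,dh\le\frac\epsilon2\int u\,dh+C\big(\|\dot y\|^2+\|\dot z\|^2\big).
\end{equation}
By approximation in $L^2(\nu)$, with supports in a fixed compact set, (\ref{second}) holds for $h=u1_K\nu$ as well.

\emph{Step 2: the leading term.} On $\mathcal{V}=\{\xi:\tau\xi\in H^1_0(D)\}$ consider the form
\[
\mathcal{E}(\xi,\xi')=\langle A(\tau\xi),\tau\xi'\rangle=\int_D\big(\tau^2\nabla\xi\cdot\nabla\xi'+\tau\xi\xi'\big).
\]
Functions with compact support are dense in $\mathcal{V}$, and $\mathcal{V}$ embeds in $L^2(D)$ by the Hopf lemma and the Hardy inequality. With Proposition \ref{prop:ratio}, this justifies the integrations by parts below. The function $w$ satisfies
\begin{equation}\label{eqw}
\mathcal{E}(w,\xi)=\int\tau^2\xi\,dh,\qquad\xi\in\mathcal{V}.
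\end{equation}
Put $I=\int_Dw^2\big(\tau+\tau^2\sum_U|\nabla\sigma_U|^2\big)$, and define $e_U$ by $R(Uh)=\tau(\sigma_Uw+e_U)$. Then
\begin{align*}
\mathcal{E}(e_U,\xi)&=\mathcal{E}(w,\sigma_U\xi)-\mathcal{E}(\sigma_Uw,\xi)=\int\tau^2\nabla\sigma_U\cdot(\xi\nabla w-w\nabla\xi)\\
&=-\int w\big(\xi\,\mathcal{L}\sigma_U+2\tau^2\nabla\sigma_U\cdot\nabla\xi\big).
\end{align*}
The second line gives $\mathcal{E}(e_U,e_U)\le CI$, and hence $\|R(Uh)\|^2\le CI$. The first line gives
\[
\mathcal{E}(e_U,\sigma_{U'}w)=-\int\tau^2w^2\,\nabla\sigma_U\cdot\nabla\sigma_{U'} .
\]
Consequently, for $U,U'\in\{y,z,p,q\}$,
\[
\int U'R(Uh)\,dh=\int UU'w\,dh+\mathcal{E}(\sigma_{U'}w+e_{U'},e_U)=\int UU'w\,dh+O(I).
\]
The quantities $\|\dot y\|^2$, $\|\dot z\|^2$ and $\int pR\dot z\,dh=\int\dot z\,R(ph)$ are also $O(I)$. Since $yp+zq=-\epsilon\lambda$ on $\Gamma$, (\ref{second}) becomes
\begin{equation}\label{lead}
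\int\lambda w\,dh\le\frac12\int_Ku^2d\nu+\frac C\epsilon I .
\end{equation}

\emph{Step 3: proof of (\ref{stab}).} Multiplying $\mathcal{L}\sigma_U$ by $\sigma_U\xi^2$, and writing $\xi\nabla\tau=\nabla(\tau\xi)-\tau\nabla\xi$, we obtain
\[
\int\xi^2\big(\tau+\tau^2|\nabla\sigma_U|^2+|\nabla\tau|^2\big)\le C\,\mathcal{E}(\xi,\xi),\qquad\xi\in\mathcal{V}.
\]
Let $\chi_0$ be equal to $1$ outside $T_2$, to $0$ in $T_3$, and affine in $\tau$ in between. By (\ref{eqw}), $\mathcal{E}(w,\chi_0^2w)=0$. So (\ref{harnack}) gives
\[
\mathcal{E}(\chi_0w,\chi_0w)=\int\tau^2w^2|\nabla\chi_0|^2\le C\|W\|^2 .
\]
We use these two inequalities outside $T_2$, and Proposition \ref{prop:ratio} in $T_2$. The result is
\begin{equation}\label{caccio}
I+\epsilon\int w^2|\nabla\chi|^2\le C\|W\|^2 .
\end{equation}
Now let $\beta=\lambda/\max(\tau,3a\sqrt\epsilon)^2$. By (\ref{eqw}),
\[
\int\lambda w\,dh=\mathcal{E}(w,\beta w)\ge\frac12\int\beta\big(\tau^2|\nabla w|^2+\tau w^2\big)-\frac12\int\tau^2\beta\,w^2|\nabla\log\beta|^2 .
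\]
We have $\tau^2\beta\ge c$ in $T_1$. The weight $\tau^2\beta|\nabla\log\beta|^2$ is at most $C/\epsilon$ in $T_3$ and at most $C\tau^2/\epsilon$ elsewhere. Together with (\ref{lead}) and (\ref{caccio}), this proves (\ref{stab}).

\emph{Step 4: proof of (\ref{flat}).} Taking $\xi=\chi\varphi/\tau^2$ in (\ref{eqw}), we find
\[
\int\nabla W\cdot\nabla\varphi-\int\varphi\,dh=\int\frac{\chi\varphi}{\tau}\big(2\nabla\tau\cdot\nabla w-w\big)+\int_\Sigma(w\nabla\varphi-\varphi\nabla w)\cdot\nabla\chi .
\]
The Cauchy--Schwarz inequality completes the proof.\quad$\Box$

\medskip

We shall use two known decompositions of measures, in which the constants are absolute.
\begin{itemize}
\item[(a)] \cite[Theorem 1.1]{GNY}. Let $m\neq0$ be a finite measure on $\mathbb{R}^2$ without atoms, and $k\ge1$. There are $k$ annuli $P_i=\{r_i\le|x-x_i|<r_i'\}$, with $r_i\ge0$, such that $m(P_i)\ge c\,m(\mathbb{R}^2)/k$ and the annuli $2P_i=\{r_i/2\le|x-x_i|<2r_i'\}$ are disjoint.
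\item[(b)] \cite[Theorem 2.1]{BS}. Let $m$ be a finite measure on a square $Q_0$, and $k\ge1$. There is a partition of $Q_0$ into at most $k$ squares $Q$ with $|Q|\,m(Q)\le Ck^{-2}|Q_0|\,m(Q_0)$.
\end{itemize}

\begin{theorem}\label{thm:count}
Every local minimizer satisfies $\nu(\Gamma)\le C/(\epsilon|\log\epsilon|)$. Consequently, the number of closed curves in $\Gamma$, and in particular the number of holes, is at most
\[
\frac{C}{\epsilon\,|\log\epsilon|},
\]
where $C$ depends only on $D,\omega,f,J,\lambda$.
\end{theorem}

\textbf{Proof.} Distinct holes have distinct outer boundary curves, so the second assertion follows from the first and Corollary \ref{cor:flux}. It is enough to bound $\nu(K)$ for compact sets $K$ with $\omega_\epsilon\subset K\subset\omega$. Let $k$ be the integer part of $\delta\nu(K)$, where $\delta$ is a small constant fixed in Step 1. We may assume $k\ge C_0\epsilon^{-3/4}$ with $C_0$ large, for otherwise there is nothing to prove.

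\emph{Step 1: a large space of variations.} Apply (a) to $1_K\nu$, with $14k$ annuli. Each of them has $\nu(P_i\cap K)\ge c/\delta$. By (\ref{small}), $m_0(2P_i)\le1$ for at least $7k$ of them. For these, take Lipschitz functions $0\le u_i\le1$, equal to $1$ in $P_i$ and to $0$ outside $2P_i$, with $\int|\nabla u_i|^2\le C$. They span a space $\mathcal{U}$ of dimension at least $7k$, on which
\[
\int|\nabla u|^2+\int u^2dm_0\le C\delta\int_Ku^2d\nu .
\]
For $u\in\mathcal{U}$, inequality (\ref{flat}) with $\varphi=u$ gives $\int_Ku^2d\nu\le C\delta\,\Theta^2$. We fix $\delta$ so small that this term is absorbed in (\ref{stab}). Then
\begin{equation}\label{rev}
0<\epsilon\,\Theta^2\le C\|W\|^2\qquad\hbox{for all }u\in\mathcal{U}\setminus\{0\}.
\end{equation}

\emph{Step 2: the free boundary has small capacity.} Let $r=\epsilon^{5/8}$, and take a maximal $r$-separated set of $n$ points in $\Gamma$. At most $C\epsilon^{1/2}/r^2=C\epsilon^{-3/4}$ of them lie within $2\sqrt\epsilon$ of $\partial\omega$. For any other point $x$, the disc $B(x,r/2)\subset\omega_\epsilon$ contains either a closed curve of $\Gamma$ or an arc of length $r/2$. These discs are disjoint, so Corollary \ref{cor:flux} gives
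\[
n\le C\big(\epsilon^{-3/4}+\nu(K)+\epsilon^{-3/8}\nu(K)^{1/2}\big)\le Ck .
\]
Around each of the $n$ points, take the radial function that equals $1$ up to radius $r$, vanishes beyond radius $\epsilon^{9/16}$, and is harmonic in between. Let $\zeta$ be the maximum of these functions. Then $\zeta=1$ on $\Gamma$. The measures
\[
dm_1=dm_0+|\nabla\zeta|^2dx,\qquad dm_2=(\zeta^2+1_\Sigma)^2dx
\]
on $D$ satisfy, by (\ref{small}),
\begin{equation}\label{masses}
m_1(D)\le Ck/L,\qquad m_2(D)\le C\big(k\epsilon^{9/8}+\epsilon^{1/4}\big).
\end{equation}

\emph{Step 3: duality.} For $u\in\mathcal{U}$, let $\xi\in H^2(D)\cap H^1_0(D)$ solve $-\Delta\xi=W$. Then
\[
\|W\|^2=\int\nabla W\cdot\nabla(\zeta\xi)+\int\nabla W\cdot\nabla\big((1-\zeta)\xi\big).
\]
In the first term we use $\|\nabla W\|\le2\Theta$. In the second we use (\ref{flat}), noting that $(1-\zeta)\xi=0$ on $\Gamma$. With (\ref{rev}) we obtain
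\begin{equation}\label{dual}
\epsilon\|W\|^2\le C\int\xi^2dm_1+C\int_D(\zeta^2+1_\Sigma)|\nabla\xi|^2 .
\end{equation}

\emph{Step 4: counting dimensions.} Extend $\xi$ by a linear operator to a square $Q_0\supset D$, with $\|\xi\|_{H^2(Q_0)}\le C\|W\|$. Apply (b) to $m_1$ and to $m_2$. On each square of the two partitions, require that $\xi$ and $\nabla\xi$ have zero mean. These are at most $6k$ linear conditions, so some $u\in\mathcal{U}\setminus\{0\}$ satisfies them. On every such square, the Sobolev--Poincar\'e inequalities give
\[
\sup_Q\xi^2\le C|Q|\int_Q|D^2\xi|^2,\qquad \|\nabla\xi\|_{L^4(Q)}^2\le C|Q|^{1/2}\int_Q|D^2\xi|^2 .
\]
Hence the right side of (\ref{dual}) is at most $C\big(k^{-2}m_1(D)+k^{-1}m_2(D)^{1/2}\big)\|W\|^2$. By (\ref{rev}), $W\ne0$. Thus (\ref{masses}) yields
\[
\epsilon\le C\Big(\frac1{kL}+\frac{\epsilon^{9/16}}{k^{1/2}}+\frac{\epsilon^{1/8}}{k}\Big).
\]
Therefore $k\le C\max\big((\epsilon L)^{-1},\epsilon^{-7/8}\big)\le C/(\epsilon L)$.\quad$\Box$

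\section{Examples with the maximal order of the number of holes}

We now take the tracking cost of \cite{TM}, with the deflection of a homogenized plate as the target. The following hypotheses hold in the whole section:
\begin{itemize}
\item $\overline\omega\subset D$, $f\in C^1(\overline D)$, $f\ge0$ and $f\not\equiv0$;
\item $\mu_*\in L^\infty(D)$ is nonnegative, not identically zero, and vanishes outside $\omega$;
\item $(y_d,z_d)$ solves (\ref{state}) with $\mu=\mu_*$, and $J=\frac12(y-y_d)^2$;
\item $\lambda<\frac12y_d^2$ in $\overline\omega$.
\end{itemize}
The last condition means that cutting out a piece of the plate costs more in tracking error than it saves in material.

From now on, $\mu=\epsilon^{-1}1_H$ is a global minimizer and $\epsilon$ is small, so that $\mu_*\in\mathcal{M}_\epsilon$. We write $\mu(S)=\int_S\mu$ and
\[
Y=y-y_d,\qquad Z=z-z_d,\qquad \ell=(\epsilon L)^{1/2}.
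\]
All the states are positive in $D$, and
\begin{equation}\label{eqY}
\Delta Y=\mu y-\mu_*y_d-Z .
\end{equation}

\begin{proposition}\label{prop:err}
We have $\|Y\|+\|Z\|\le C\ell^2$ and $\|\nabla Y\|^2\le CL\ell^2$. Moreover, $\mu\rightharpoonup\mu_*$ as measures when $\epsilon\to0$.
\end{proposition}

\textbf{Proof.} Comparison with $\mu_*$ gives, for some constant $\theta<1$,
\begin{equation}\label{comp}
\frac12\|Y\|^2\le\epsilon\int\lambda(\mu-\mu_*)\le\int_H\lambda\le\frac\theta2\int_Hy_d^2\le\frac\theta2\|Y\|^2+\int_Hyy_d .
\end{equation}
The last integral is $O(\epsilon)$ by (\ref{small}). Hence $\|Y\|^2+|H|\le C\epsilon$.

For $x\in\overline\omega$ and small $r$, let $b_r(x)=r^2+r^{-1}\|Y\|_{L^2(B(x,3r))}$. We claim that
\begin{equation}\label{local}
\int_{B(x,2r)}\mu y\le Cb_r(x),\qquad \sup_{B(x,r)}|Y|\le CL\,b_r(x).
\end{equation}
The first bound follows by testing (\ref{eqY}) with a cutoff function. For the second, write $Y$ in $B(x,2r)$ as a Green potential plus a harmonic function. We split the integral defining the potential at distance $r\sqrt\epsilon$ from the pole, and use $\mu y\le C/\epsilon$ in the near part. This shows that the potential is $O(Lb_r(x))$. The mean value property then bounds the harmonic part.

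Taking $r=\epsilon^{1/6}$, we see that $Y\to0$ uniformly in $\overline\omega$. As $y$ is superharmonic in $D\setminus\overline\omega$, it follows that $cd\le y\le Cd$, where $d=\dist(\cdot,\partial D)$.

The ratios $t=z/y$ and $t_d=z_d/y_d$ belong to $C^1(\overline D)$, with $t>0$ and $t_d\ge c$. The equation $\dv(y^2\nabla t)=y^2t^2-yf$ does not contain $\mu$. So $e=t-t_d$ satisfies
\[
-\dv(y^2\nabla e)+y^2(t+t_d)e=\dv\big((y^2-y_d^2)\nabla t_d\big)-(y^2-y_d^2)t_d^2+Yf .
\]
Multiply by $e$ and use the Hardy inequality $\|e\|\le C(\|d\nabla e\|+\|de\|)$. This gives $\|e\|\le C\|Y\|$, and thus $\|Z\|=\|ye+t_dY\|\le C\|Y\|$. In particular $Y\ne0$, since $\mu\neq\mu_*$.

Cover $\overline\omega$ by the discs $B(x_i,r)$ centered at the points of a maximal $r$-separated subset. Then
\begin{equation}\label{sumb}
\sum_ib_r(x_i)^2\le C\big(r^2+r^{-2}\|Y\|^2\big).
\end{equation}
For $r^2=\|Y\|$, (\ref{local}) and (\ref{sumb}) give $\int\mu|Y|\le CL\|Y\|$. By (\ref{eqY}), $(\mu-\mu_*)y_d=\Delta Y+Z-\mu Y$. Since $\Delta y_d$ is bounded, we deduce that
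\[
\Big|\int\varphi\,(\mu-\mu_*)\Big|\le C_\varphi L\|Y\|,\qquad\varphi\in C^2_c(D).
\]
Choose $\varphi=\lambda$ in $\omega$. The first inequality in (\ref{comp}) becomes $\|Y\|^2\le C\epsilon L\|Y\|$, that is, $\|Y\|\le C\ell^2$. The convergence of $\mu$ follows as well. Multiplying (\ref{eqY}) by $Y$ gives the bound on $\nabla Y$.\quad$\Box$

\begin{theorem}\label{thm:lower}
Under the hypotheses of this section, let $O\subset D$ be open with $\int_O\mu_*>0$. For small $\epsilon$, the number $N(O)$ of holes of an optimal plate that are contained in $O$ satisfies
\[
\frac{c_O}{\epsilon\,|\log\epsilon|}\le N(O)\le\frac{C}{\epsilon\,|\log\epsilon|},
\]
with $c_O>0$. Moreover, $c\,\epsilon|\log\epsilon|\le\|y-y_d\|\le C\epsilon|\log\epsilon|$.
\end{theorem}

\textbf{Proof.} Only the lower bounds remain to be proved. Fix $M>0$ and let $r=M\ell$. Let $H^*$ be the union of all components of $H$ other than the holes of diameter at most $r$. We claim that
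\begin{equation}\label{long}
H^*\hbox{ can be covered by }o(\ell^{-2})\hbox{ discs of radius }r .
\end{equation}
Take a maximal $r$-separated subset of $H^*$. At most $C/r$ of its points lie within $r$ of $\partial\omega$. If $x$ is any other point, then $B(x,r/2)\subset\omega_\epsilon$, and each circle $\partial B(x,s)$ with $s<r/2$ meets $H$. Such a circle either meets $\Gamma$ or lies in $H$. Since $|H|\le C\epsilon=o(r^2)$, we get $|\Gamma\cap B(x,r/2)|\ge r/4$. But $|\Gamma\cap\omega_\epsilon|\le C\epsilon^{-1/4}$, by Corollary \ref{cor:flux} and Theorem \ref{thm:count}. So there are at most $C\epsilon^{-1/4}/r$ points, which proves (\ref{long}).

Let $F=\{x\in\omega:\dist(x,H)>r\}$. Convolve (\ref{eqY}) with a mollifier supported in $B(0,r)$ and integrate over $F$. The term $\mu y$ disappears, and
\begin{equation}\label{empty}
\int_F\mu_*y_d\le Cr^{-2}\|Y\|+o(1).
\end{equation}
Choose a compact set $O'\subset O\cap\omega$ with $\int_{O'}\mu_*>0$. By (\ref{long}),
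\begin{equation}\label{near}
|O'\setminus F|\le4\pi r^2N(O)+o(1).
\end{equation}
If $M$ is a large constant, (\ref{empty}) and Proposition \ref{prop:err} show that $O'\setminus F$ carries at least half of $\int_{O'}\mu_*y_d$. Its area is then bounded below, and (\ref{near}) gives $N(O)\ge c_O\ell^{-2}$.

If $M$ is a small constant, (\ref{near}) and Theorem \ref{thm:count} show that $F$ carries at least half of that integral. Then (\ref{empty}) gives $\|Y\|\ge c\ell^2$.\quad$\Box$

\medskip

We next describe the size and the shape of the holes. The final step combines a Pohozaev identity with an isoperimetric inequality, an idea due to Lions \cite{Li}.

\begin{theorem}\label{thm:round}
Under the hypotheses of this section, for every $\eta>0$ there is $C_\eta$ with the following property. For small $\epsilon$, a proportion at least $1-\eta$ of the area of $H$ consists of holes $H_i$ for which there are $x_i$, $s_i$ with
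\[
B(x_i,s_i)\subset H_i\subset B\big(x_i,(1+\eta)s_i\big),\qquad C_\eta^{-1}\le\frac{s_i}{\epsilon|\log\epsilon|^{1/2}}\le C_\eta .
\]
\end{theorem}

\textbf{Proof.} Put $\rho=\sqrt\epsilon\,\ell=\epsilon L^{1/2}$. Recall that $\mu(D)=|H|/\epsilon\to\int\mu_*>0$.

\emph{Step 1: typical holes.} By (\ref{local}) and (\ref{sumb}) with $r=\ell$, we have $\int\mu(B(x,2\ell))\,\mu(x)dx\le C\ell^2$. For the same reason, a set covered by $n$ discs of radius $\ell$ has $\mu$-mass at most $C\ell\sqrt n$. Given a large $M$, call a hole $H_i$ \emph{typical} if
\[
\dist(H_i,\partial\omega)>\ell,\qquad \operatorname{diam}H_i\le M\rho,\qquad |H_i|\ge\rho^2/M,
\]
and $\mu(B(x,2\ell))\le M\ell^2$ for some $x\in H_i$.

By (\ref{long}) with $r=\ell$, the components other than the holes of diameter at most $\ell$ have total mass $o(1)$. So do the remaining holes within $\ell$ of $\partial\omega$. By Corollary \ref{cor:flux} and Theorem \ref{thm:count},
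\[
\sum_i|\partial H_i|\le C\big(|H|\,\nu(\Gamma)\big)^{1/2}\le C\rho\,\ell^{-2}.
\]
Hence at most $C/(M\ell^2)$ holes have diameter between $M\rho$ and $\ell$, and their mass is at most $CM^{-1/2}$. The holes that violate one of the last two conditions have mass at most $C/M$, by Theorem \ref{thm:count} and the Chebyshev inequality. We fix $M$ so large that typical holes make up a proportion at least $1-\eta$ of $H$.

\emph{Step 2: the equation for $\Phi$.} From (\ref{local}) with $r=\epsilon^{1/3}$ we get $\mu(B(x,\epsilon^{1/3}))\le\epsilon^{3/5}$ for all $x$, and $|Y|\le\epsilon^{3/5}$ in $\overline\omega$. By (\ref{eqY}) and the maximum principle, $|Y|\le C\epsilon^{3/5}$ in $D$. Splitting the following integral at distances $\epsilon^{3/5}$ and $\epsilon^{1/3}$, we find
\[
|\nabla\tau(x)|\le C\int_D\frac{1+\mu(x')}{|x-x'|}\,dx'\le C\epsilon^{-2/5}.
\]
In a fixed neighborhood $\omega'$ of $\overline\omega$ we have $\tau\ge cy\ge c$. Since $p=RY$ and $q=Rp$, Proposition \ref{prop:ratio} gives $|\psi|+|\nabla\psi|+|\mathcal{L}\psi|\le C\epsilon^{3/5}$ there. Thus the function $\Phi$ of (\ref{Phi}) tends to $0$ uniformly in $\omega'$, and
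\[
-\Delta\Phi=2\beta\,1_H+O(\epsilon^{1/5})\quad\hbox{in }\omega',\qquad\beta=\lambda\tau^{-2}.
\]

\emph{Step 3: blow-up.} Take any sequence of typical holes, with $\epsilon\to0$, and let $x_\epsilon$ be a maximum point of $\Phi$ in the hole. Set
\[
\Phi_\epsilon(x)=\frac{\Phi(x_\epsilon+\rho x)}{2\beta(x_\epsilon)\rho^2},\qquad S_\epsilon=\frac{(H\cap B(x_\epsilon,\ell))-x_\epsilon}{\rho},\qquad\hbox{so that }|S_\epsilon|\le M .
\]
In $\omega'$, $\Phi$ is the logarithmic potential of $-\Delta\Phi$ plus a harmonic function, and the latter tends to $0$ uniformly. The potential of $2\beta1_{H\setminus B(x_\epsilon,\ell)}$ has Hessian $O(|H|/\ell^2)=O(1/L)$ in $B(x_\epsilon,\ell/2)$. The gradient of the potential of the $O(\epsilon^{1/5})$ term varies by $o(\rho)$ over distances $O(\rho)$. Also, $\beta/\beta(x_\epsilon)\to1$ uniformly in $B(x_\epsilon,\ell)$. Therefore
\[
\nabla\Phi_\epsilon(x)=v_\epsilon-\frac1{2\pi}\int_{S_\epsilon}\frac{x-x'}{|x-x'|^2}\,dx'+o(1)
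\]
locally uniformly, with constant vectors $v_\epsilon$. These are bounded, since $\nabla\Phi_\epsilon(0)=0$. As $\Phi_\epsilon$ vanishes somewhere in $\overline B(0,M)$, a subsequence converges in $C^1_{loc}$ to some $\Phi_0$.

Let $S=\{\Phi_0>0\}$. Since $\Delta\Phi_0=0$ a.e.\ in $\{\Phi_0=0\}$, we have $-\Delta\Phi_0=1_S$, with $1/M\le|S|\le M$, and
\[
\nabla\Phi_0(x)=v-\frac1{2\pi}\int_S\frac{x-x'}{|x-x'|^2}\,dx' .
\]
The integral tends to $0$ at infinity. So $v=0$, for otherwise $S$ would contain the far part of a cone. Then
\[
\Phi_0(x)-\Phi_0(0)=\frac1{2\pi}\int_S\log\frac{|x'|}{|x-x'|}\,dx'\le\Big(-\frac{|S|}{2\pi}+o(1)\Big)\log|x|\quad\hbox{as }|x|\to\infty .
\]
Hence $S$ is bounded and $\Phi_0$ is its torsion function. Symmetrizing in $x$ and $x'$, we get
\[
2\int_S\Phi_0=-\int_Sx\cdot\nabla\Phi_0=\frac{|S|^2}{4\pi}.
\]
This is equality in the Saint-Venant inequality $\int_S\Phi_0\le|S|^2/(8\pi)$, which holds only for discs, up to null sets (see, for instance, \cite{BDV}). Thus $\Phi_0$ is radial, $S$ is a disc and $\nabla\Phi_0\ne0$ on $\partial S$.

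By the $C^1_{loc}$ convergence, the part of $\{\Phi_\epsilon>0\}$ in a large fixed disc is eventually connected, and its boundary converges to $\partial S$. This part is the rescaled hole. Since the sequence of typical holes was arbitrary, the theorem follows.\quad$\Box$

\medskip

Finally, we compare with the unpenalized problem. For an open set $\Omega$ with $D\setminus\overline\omega\subset\Omega\subset D$, let $\widehat y,\widehat z\in H^1_0(\Omega)$ solve $-\Delta\widehat z=f$ and $-\Delta\widehat y=\widehat z$ in $\Omega$. We extend them by zero and put
\[
j(\Omega)=\frac12\|\widehat y-y_d\|^2+\int_\Omega\lambda .
\]

\begin{corollary}
Under the hypotheses of this section, $\min j_\epsilon\to\inf j=\int_D\lambda$. However, the optimal plates $\Omega_\epsilon=D\setminus\overline H$ satisfy $\liminf_{\epsilon\to0}j(\Omega_\epsilon)>\inf j$.
\end{corollary}

\textbf{Proof.} Since $\lambda<\frac12y_d^2$ in $\overline\omega$, we have $j\ge\int_D\lambda$. The operator $(-\Delta+\mu_*)^{-1}$ is a limit in norm of inverse Dirichlet Laplacians of domains perforated inside $\omega$; see \cite{CM} and Dal Maso, Malusa \cite{DMM}. So $\inf j=\int_D\lambda$. This is also the limit of $\min j_\epsilon$, by Proposition \ref{prop:err}.

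The deflection $\widehat y$ of $\Omega_\epsilon$ is bounded in $H^1_0(D)$ and vanishes in $H$. By (\ref{eqY}) and Proposition \ref{prop:err},
\[
\int\mu_*y_d\,\widehat y=\int\nabla Y\cdot\nabla\widehat y-\int Z\,\widehat y\to0 .
\]
As $\int\mu_*y_d^2>0$, the norm $\|\widehat y-y_d\|$ stays away from zero, while $|\overline H|\to0$.\quad$\Box$

\begin{remark}
The positivity of $\lambda$ cannot be dropped from Theorem \ref{thm:exist}. Take $\lambda=0$ in the examples of this section, and $\epsilon\|\mu_*\|_{L^\infty}<1$. The infimum over plates is $0$, because $\mu_*$ is a weak$^*$ limit of functions $\epsilon^{-1}1_{D\setminus\Omega}$. But $Y=0$ implies $Z=0$, by the equation for $e$, and hence $\mu=\mu_*$. So no plate is optimal.
\end{remark}

\begin{remark}
The lower bound has been proved only for the targets of this section. We do not know whether it holds whenever the limit design is homogenized on a set of positive area, in particular for $\omega=D$. We also leave open whether $\epsilon|\log\epsilon|$ times the number of holes has a limit.
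\end{remark}

\end{document}
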